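\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}

\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\par\medskip}

\begin{document}

\title{Arbitrarily fast stabilization of LPV systems with Poissonian parameter jumps: an integer index gives the critical moment}
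\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controllable linear system can be made to decay at any rate. We determine when this property survives Poissonian jumps of the parameters. The data are continuous on a compact parameter set, and the jump kernel satisfies a support condition that holds for all finite Markov jump linear systems and for polynomial kernels with positive intensity. Controllability of every frozen system is necessary. When it holds, the answer is governed by an integer $\nu\in\{0,\ldots,n-1\}$, which is computed by a finite subspace recursion and does not depend on the size of the jump rates. Static gain-scheduled feedback makes the $p$-th moment decay at any prescribed rate if $p\nu<1$, whereas linear gain-scheduled controllers of any fixed order have a bounded rate if $p\nu>1$. For unrestricted causal controllers, the critical moment is infinite if $\nu=0$ and equals one otherwise. At the critical moment itself, the answer can depend on the jump rates. In mean square we obtain a necessary and sufficient Kalman-type test which, for finitely many modes, also characterizes exact null-controllability. Under the dual assumptions, output feedback is governed by $\nu$ and a dual index.
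\end{abstract}

\section{Introduction}

Linear parameter-varying (LPV) systems are commonly controlled by scheduling a linear controller on the current parameter value. The properties of the frozen systems need not carry over to the varying one \cite{Shamma}, so a model of the variation is required. In the model of Briat \cite{Briat}, the parameters stay constant for an exponentially distributed time and then jump at random in a compact set. This extends Markov jump linear systems \cite{Costa} to a continuum of modes. LMI conditions certifying a mean-square decay rate and providing state-feedback gains are given in \cite{Briat}, and output feedback is considered in \cite{Zakwan}. Such conditions test one specification at a time. They do not tell whether a limit on the decay rate is intrinsic to the plant. For time-invariant systems this is settled by the pole assignment theorem \cite{Wonham}: every rate is achievable if and only if the system is controllable.

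For finitely many modes, it is known that the answer depends on the notion of stability. Controllability of each mode implies almost sure stabilizability, but not mean-square stabilizability \cite{Ji,Fang}. Arbitrary almost sure rates are obtained for a class of randomly switched systems in \cite{Colonius}. The overshoot estimates for pole placement in \cite{Cheng} lead to arbitrary rates for moments of order $p<1/(n-1)$, where $n$ is the state dimension. The best mean-square exponent is an infimum of spectral abscissae, which may be $-\infty$ \cite{Fang,Guo}. The closest structural results are the algebraic invariance criteria for approximate null-controllability in $L_2$ of certain Markov switched systems \cite{Goreac1,Goreac2}, and the Kalman-type classification of It\^o systems in \cite{Lu}. Our mean-square test belongs to the same family. We know of no earlier description of the set of moments that can be made to decay arbitrarily fast.

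This paper gives that description, under a support condition on the kernel (Assumption \ref{as:kernel}) and with no constraint on the input or on the overshoot. Every frozen system has to be controllable. We then define an integer $\nu$, the \emph{jump index}, and prove the following statements (Theorem \ref{th:main}). Firstly, the critical moment of gain scheduling is $1/\nu$. Below it, static gains that are polynomial in the parameter achieve every rate. Above it, the rates achieved by linear gain-scheduled controllers of any fixed order are bounded, however rare the jumps are. Secondly, when $\nu\ge1$, the critical moment over all causal controllers, including nonlinear and randomized ones, is exactly one. For $\nu\ge2$, gain scheduling therefore loses a factor $\nu$, which is recovered by a linear controller that acts through short pulses. Thirdly, at the critical moment, the answer is decided by a finite threshold on the jump intensity. In particular, arbitrary mean-square rates are achievable if and only if $\nu=0$. We also relate this case to exact null-controllability and find the critical moment of gain-scheduled output feedback.

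The mechanism is peaking \cite{Sussmann}. A transient of duration $1/s$ and height $s^r$ is hit by a jump with probability of order $1/s$, and contributes $s^{pr-1}$ to the $p$-th moment. Peaks are harmless, however, in the directions that the next mode can remove at no cost. The index $\nu$ is the order of peaking that remains once these directions are discounted. The proofs use the strongly reachable subspace of geometric control \cite{Willems,Trentelman}, eigenvector assignment \cite{Moore}, Auerbach's choice of a basis of maximal volume, and an elementary inequality of Tur\'an type \cite{Turan}. The pulses exploit the degeneracy of Sobolev spaces with $p<1$ \cite{Peetre}.

\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the model and the index. Section \ref{sec:lim} proves the limits on the decay rate. Sections \ref{sec:sf} and \ref{sec:of} treat state feedback and output feedback. Section \ref{sec:comp} explains how to compute the index, and Section \ref{sec:ex} contains examples.

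\noindent\textbf{Notations.} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|g\|_p^p=\int_0^\infty|g(t)|^pdt$ for $p>0$. We write $\He[X]=X+X^T$, and $X^+$ is the Moore--Penrose inverse. The vectors $e_1,e_2,\ldots$ form the standard basis, and $1/0=\infty$.

\section{Preliminaries}\label{sec:prel}

\subsection{Systems and controllers}

Let $\cP\subset\R^N$ be compact and let $\mu$ be a finite Borel measure on it, typically the Lebesgue measure or the counting measure of a finite set. We write $d\theta$ for $\mu(d\theta)$. The system is
\begin{equation}\label{eq:sys}
  \dot x(t)=A(\rho(t))x(t)+B(\rho(t))u(t),\qquad x(0)=x_0,\quad \rho(0)=\rho_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $A,B$ are continuous on $\cP$. The parameter equals $\rho_k$ on $[t_k,t_{k+1})$, with $t_0=0$. Given the past up to $t_k$, the pair $(t_{k+1}-t_k,\rho_{k+1})$ has the law
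\begin{equation}\label{eq:law}
  e^{-\bar\lambda(\rho_k)t}\lambda(\rho_k,\theta)\,dt\,d\theta,\qquad \bar\lambda(\rho):=\int_\cP\lambda(\rho,\theta)d\theta,
\end{equation}
where the kernel $\lambda\ge0$ is continuous. If $\bar\lambda(\rho_k)=0$, then $t_{k+1}=\infty$. We fix a positive upper bound $\hat\lambda$ on $\lambda$ and set $\ell:=\hat\lambda\mu(\cP)$, so that $\bar\lambda\le\ell$.

\begin{assumption}\label{as:kernel}
The set $\cP$ is a disjoint union of compact sets $\cP_1,\ldots,\cP_M$ of positive measure, and there is a directed graph on $\{1,\ldots,M\}$ with the following property. If $i\to j$, then for every $\rho\in\cP_i$ we have $\lambda(\rho,\theta)>0$ for almost every $\theta\in\cP_j$. Otherwise $\lambda=0$ on $\cP_i\times\cP_j$.
\end{assumption}
This assumption is in force throughout. Every Markov jump linear system with finitely many modes satisfies it, with one point in each $\cP_i$. The polynomial kernels of \cite{Briat} satisfy it with $M=1$ and $1\to1$ as soon as $\bar\lambda>0$ on $\cP$.

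A \emph{causal controller} applies, for each $(x_0,\rho_0)$, an input $u(t)=u_k(t-t_k)$ on $[t_k,t_{k+1})$. Here $u_k$ is locally integrable on $[0,\infty)$ and is measurable with respect to the $\sigma$-field $\cF_k$ generated by $(t_l,\rho_l)_{l\le k}$ and by an independent random seed. This class, denoted by $\cC$, contains every well-posed nonanticipative feedback. The subclass $\cG_d$ of \emph{gain-scheduled controllers of order $d\ge0$} consists of the laws
\begin{equation}\label{eq:gs}
  \dot\xi=A_c(\rho)\xi+B_c(\rho)x,\qquad u=C_c(\rho)\xi+D_c(\rho)x,\qquad \xi(0)=0\in\R^d,
\end{equation}
with Borel matrices. The class $\cG_0$ is that of the static laws $u=K(\rho)x$.

\begin{define}
Let $p>0$. A controller achieves the rate $\alpha$ in $p$-th moment if, for some $\beta$,
\begin{equation}
  \E|x(t)|^p\le\beta e^{-p\alpha t}|x_0|^p\quad\text{for all }t\ge0,\ x_0\in\R^n,\ \rho_0\in\cP.
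\end{equation}
The system is $p$-rapid in a class if every rate is achieved by some controller of that class. The critical moment of the class is the supremum of such $p$.
\end{define}

\begin{assumption}\label{as:ctrb}
The pair $(A(\rho),B(\rho))$ is controllable for every $\rho\in\cP$.
\end{assumption}

\begin{proposition}\label{prop:frozen}
If the system is $p$-rapid in $\cC$ for some $p>0$, then Assumption \ref{as:ctrb} holds.
\end{proposition}
\begin{proof}
Suppose that $x_0\ne0$ is orthogonal to the reachable subspace at $\rho_0$. Until the first jump, the component of $x$ orthogonal to that subspace does not depend on $u$ and has norm at least $e^{-\|A(\rho_0)\|t}|x_0|$. Hence $\E|x(t)|^p\ge e^{-(\ell+p\|A(\rho_0)\|)t}|x_0|^p$.
\end{proof}

\subsection{The jump index}

For $\theta\in\cP$ and a subspace $\cN\subset\R^n$, the sequence
\begin{equation}\label{eq:Z}
  \cZ_0=\{0\},\qquad \cZ_{l+1}=\im B(\theta)+A(\theta)(\cZ_l\cap\cN)
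\end{equation}
is nondecreasing and is stationary from $l=n$ on. Its limit $\cS_0(\theta,\cN)$ is the strongly reachable subspace for an output with kernel $\cN$ \cite{Trentelman}. It satisfies $\cS_0=\im B+A(\cS_0\cap\cN)$. For an integer $r\ge0$, let
\begin{equation}
  \cS_r(\theta,\cN):=\sum_{l=0}^rA(\theta)^l\cS_0(\theta,\cN).
\end{equation}
These subspaces are nondecreasing in $r$ and in $\cN$. Their orthogonal projectors are Borel in $\theta$, since they are obtained from $A$ and $B$ by finitely many algebraic operations and Moore--Penrose inversions.

For fixed $r$, define $\cN_i^0=\{0\}$ for $i=1,\ldots,M$, and
\begin{equation}\label{eq:rec}
  \cN_i^{k+1}=\bigcap_{j:\,i\to j}\left\{x\in\R^n:\ x\in\cS_r(\theta,\cN_j^k)\text{ for almost every }\theta\in\cP_j\right\},
\end{equation}
where an empty intersection is $\R^n$. The subspaces $\cN_i^k$ are nondecreasing in $k$ and in $r$, and are stationary from $k=nM$ on. By considering a basis of $\cN_i^{k+1}$, we see that
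\begin{equation}\label{eq:incl}
  \cN_i^{k+1}\subset\cS_r(\theta,\cN_j^k)\quad\text{for almost every }\theta\in\cP_j,\text{ whenever }i\to j.
\end{equation}

\begin{define}
Under Assumption \ref{as:ctrb}, the jump index $\nu$ is the smallest $r\ge0$ for which the recursion \eqref{eq:rec} ends with $\cN_i^{nM}=\R^n$ for all $i$.
\end{define}
Since $\cS_r(\theta,\{0\})=\im[B\ AB\ \cdots\ A^rB](\theta)$, we have $\nu\le n-1$. The kernel enters the definition only through the graph.

\section{Limits on the decay rate}\label{sec:lim}

\subsection{Frozen parameters}

For $p<1$, a function can have a large integral and a small $L_p$ quasi-norm. The next lemma limits this effect for the outputs of linear systems of bounded order.

\begin{lemma}\label{lem:turan}
Let $0<p<1$ and let $g$ be an output of an autonomous linear time-invariant system of order $q$, with $\|g\|_p<\infty$. Then $|g(t)|\le2^qq^{2/p}t^{-1/p}\|g\|_p$ for all $t>0$.
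\end{lemma}
\begin{proof}
The translates of $g$ lie in a finite-dimensional space of analytic functions. On that space, $\int_0^1|f|^p\ge c|f(0)|^p$ for some $c>0$, by compactness and homogeneity. Hence $g(t)\to0$, and the exponents $s_l$ present in $g$ have negative real parts. There are at most $q$ of them, counted with multiplicity. If $D_h$ is the delay by $h$, then $\prod_l(1-e^{s_lh}D_h)$ annihilates $g$. The coefficients of this polynomial in $D_h$ are bounded by $2^q$, so
\[
  |g(t)|^p\le2^{qp}\sum_{l=1}^q|g(t-lh)|^p,\qquad 0<h\le t/q.
\]
Integration in $h$ gives $(t/q)|g(t)|^p\le2^{qp}q\|g\|_p^p$.
\end{proof}

Let $\Pi$ and $\Sigma$ be the orthogonal projectors onto $\cN^\perp$ and $\cS_0(\theta,\cN)$, and define the output injection $L(\theta,\cN):=-A(\theta)(\Pi\Sigma)^+$. It is Borel in $\theta$.

\begin{lemma}\label{lem:lower}
Let $p(r+1)\ge1$ and $b>R>\|A(\theta)\|+\|L(\theta,\cN)\|$. Let $x$ solve $\dot x=A(\theta)x+B(\theta)u$ on $[0,\infty)$, with $\|e^{bt}x\|_p<\infty$. If $p<1$, assume also that $x$ is an output of an autonomous linear time-invariant system of order $n+d$. Then
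\begin{equation}\label{eq:lower}
  \int_0^\infty e^{pbt}\dist(x(t),\cN)^pdt\ \ge\ c_1(b-R)^{p(r+1)-1}\dist(x(0),\cS_r(\theta,\cN))^p,
\end{equation}
where $c_1>0$ depends only on $p,r,R$ and, if $p<1$, on $n+d$.
\end{lemma}
\begin{proof}
Put $F=A+L\Pi$. The matrix $(\Pi\Sigma)^+\Pi\Sigma$ projects onto the orthogonal complement of $\cS_0\cap\cN$ in $\cS_0$. Hence $F\cS_0\subset A(\cS_0\cap\cN)\subset\cS_0$. Moreover, $\im L\subset A\cS_0\subset\cS_1$, so that $F\cS_l\subset\cS_{l+1}$ and $\im F^lL\subset\cS_{l+1}$ for all $l$.

Let $y$ be a unit vector orthogonal to $\cS_r$. Then $y^Te^{-Ft}B=0$, and $y^TF^lL=0$ for $l<r$. It follows that
\[
  \frac{d}{dt}\,y^Te^{-Ft}x=-y^Te^{-Ft}L\Pi x,\qquad |y^Te^{-Ft}L|\le R^{r+1}t^re^{Rt}.
\]
Since $\|e^{bt}x\|_p<\infty$, the function $y^Te^{-Ft}x(t)$ tends to zero along a sequence $t\to\infty$. With $g=e^{bt}\Pi x$ and $\sigma=b-R$, we obtain
\[
  \dist(x(0),\cS_r)\le R^{r+1}I,\qquad I:=\int_0^\infty t^re^{-\sigma t}|g(t)|dt.
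\]
It remains to show that $I\le c\,\sigma^{-(r+1-1/p)}\|g\|_p$. For $p\ge1$ this is H\"older's inequality. For $p<1$, write $|g|=|g|^{1-p}|g|^p$ and apply Lemma \ref{lem:turan} to the first factor. This gives $I\le c'\|g\|_p\sup_{t>0}t^{r+1-1/p}e^{-\sigma t}$, which is the required bound because $r+1-1/p\ge0$.
\end{proof}

\subsection{Jumping parameters}

To keep track of the jump intensity, we state the result for the scaled kernels $\tau\lambda$, $\tau>0$. They all have the same index.

\begin{theorem}\label{th:neg}
Let Assumptions \ref{as:kernel} and \ref{as:ctrb} hold and let $p\nu\ge1$. Consider the class $\cC$ if $p\ge1$, and a fixed class $\cG_d$ if $p<1$. There exist $R,c>0$ and a set $\cP_*$ of positive measure with the following property. Suppose that the kernel is $\tau\lambda$ and that $a$ satisfies
\begin{equation}\label{eq:a}
  b:=a-\tau\ell/p>R,\qquad c\tau(b-R)^{p\nu-1}\ge1.
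\end{equation}
Then, for each $\rho_0\in\cP_*$, there is an $x_0$ such that every controller of the class gives
\begin{equation}\label{eq:inf}
  \E\int_0^\infty e^{pat}|x(t)|^pdt=\infty.
\end{equation}
In particular, if $p\nu>1$, every achievable rate is at most $R+\tau\ell/p+(c\tau)^{-1/(p\nu-1)}$.
\end{theorem}
\begin{proof}
Let $\cN_i$ be the limits of \eqref{eq:rec} for $r=\nu-1$. For $\theta\in\cP_j$, put $\cS(\theta)=\cS_r(\theta,\cN_j)$ and $L(\theta)=L(\theta,\cN_j)$. Some $\cN_i$ is a proper subspace, so $\cS(\theta)\ne\R^n$ on a set of positive measure.

The sets $G_R=\{\theta:\|A(\theta)\|+\|L(\theta)\|<R\}$ increase to $\cP$. The subspaces
\[
  \{x:\ x\in\cS(\theta)\text{ for almost every }\theta\in\cP_j\cap G_R\}
\]
decrease with $R$ and are therefore eventually constant. Their final value is the one obtained with $\cP_j$ in place of $\cP_j\cap G_R$. Fix $R$ so large that this value is reached for every $j$ and that $\cP_*:=\{\theta\in G_R:\cS(\theta)\ne\R^n\}$ has positive measure.

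Define $f(x,\theta)=\dist(x,\cS(\theta))^p$ for $\theta\in G_R$, and $f(x,\theta)=0$ otherwise. For $\rho\in\cP_i$, the function $\int_\cP\lambda(\rho,\theta)f(x,\theta)d\theta$ is continuous in $(\rho,x)$, homogeneous of degree $p$ in $x$, and invariant under translations by $\cN_i$. It is positive for $x\notin\cN_i$, by Assumption \ref{as:kernel} and the stationarity of \eqref{eq:rec}. By compactness, there is a $c_2>0$ such that
\begin{equation}\label{eq:spread}
  \int_\cP\lambda(\rho,\theta)f(x,\theta)d\theta\ge c_2\dist(x,\cN_i)^p\quad\text{for all }i,\ \rho\in\cP_i,\ x\in\R^n.
\end{equation}

Take $c=c_1c_2$, $\rho_0\in\cP_*$ and $x_0\notin\cS(\rho_0)$, and suppose that \eqref{eq:inf} fails. Let $Y_k=e^{pat_k}f(x(t_k),\rho_k)$, with $Y_k=0$ if $t_k=\infty$. On $\{t_k<\infty\}$, let $\tilde x(t)$ be the state that would be reached at time $t_k+t$ if no further jump occurred. It is $\cF_k$-measurable, and \eqref{eq:law} gives
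\begin{align}
  \E\Big[\int_{t_k}^{t_{k+1}}e^{pat}|x|^pdt\,\Big|\,\cF_k\Big]&=e^{pat_k}\int_0^\infty e^{(pa-\tau\bar\lambda(\rho_k))t}|\tilde x(t)|^pdt,\label{eq:c1}\\
  \E[Y_{k+1}|\cF_k]&=e^{pat_k}\int_0^\infty e^{(pa-\tau\bar\lambda(\rho_k))t}\int_\cP\tau\lambda(\rho_k,\theta)f(\tilde x(t),\theta)\,d\theta\,dt.\label{eq:c2}
\end{align}
Since $f(x,\theta)\le|x|^p$, the second quantity is at most $\tau\ell$ times the first. Hence $\sum_k\E Y_k<\infty$.

By \eqref{eq:c1}, $\|e^{bt}\tilde x\|_p<\infty$ almost surely. For a controller in $\cG_d$, $\tilde x$ is also an output of an autonomous system of order $n+d$. If $\rho_k\in G_R$, we may thus insert \eqref{eq:spread} and \eqref{eq:lower} in \eqref{eq:c2} to get
\[
  \E[Y_{k+1}|\cF_k]\ge c\tau(b-R)^{p\nu-1}Y_k\ge Y_k.
\]
In the other cases $Y_k=0$ and the inequality is trivial. Therefore $\E Y_k\ge Y_0>0$ for all $k$, a contradiction. The last claim follows because any rate larger than $a$ makes the integral in \eqref{eq:inf} finite.
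\end{proof}

For $p<1$, the proof only uses that the controller is linear, time-invariant and of order $d$ between jumps. The bound remains valid if its matrices and its state are chosen anew at each jump from the whole past.

\section{Stabilization at an arbitrary rate by state-feedback}\label{sec:sf}

Fix a target rate $a>0$. Both of our designs are certified by the following contraction from one jump to the next.

\begin{lemma}\label{lem:contr}
Suppose that $x(t)=X(\rho_k,t-t_k)x(t_k)$ on $[t_k,t_{k+1}]$, where $X$ is Borel and $\|X(\theta,t)\|\le ce^{-a't}$ for some $a'>a$. Suppose that there are norms $W_1,\ldots,W_M$ on $\R^n$ and a $\vartheta<1$ such that
\begin{equation}\label{eq:contr}
  \hat\lambda\sum_{j:\,i\to j}\int_{\cP_j}\int_0^\infty e^{pat}W_j(X(\theta,t)x)^pdt\,d\theta\le\vartheta W_i(x)^p\quad\text{for all }i,\ x.
\end{equation}
Then $\E\sup_{t\ge0}e^{pat}|x(t)|^p\le\beta|x_0|^p$, with $\beta$ independent of $(x_0,\rho_0)$.
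\end{lemma}
\begin{proof}
For $k\ge1$, let $Y_k=e^{pat_k}W_i(x(t_k))^p$, where $\rho_{k-1}\in\cP_i$, and let $Y_k=0$ if $t_k=\infty$. Put $h_l=t_l-t_{l-1}$. The density of $(h_1,\rho_1,\ldots,h_k,\rho_k)$ is at most $\hat\lambda^k$, and it vanishes unless the sequence follows the graph. Integrate first in $\rho_k$, on which $Y_k$ does not depend. Then integrate in $(\rho_{k-1},h_k),\ldots,(\rho_1,h_2)$, using \eqref{eq:contr} each time, and finally in $h_1$. This gives $\E Y_k\le c'\ell\vartheta^{k-1}|x_0|^p$. The supremum in the statement is at most a constant times $|x_0|^p+\sum_kY_k$.
\end{proof}

\subsection{Static gain-scheduled feedback}

In this subsection Assumption \ref{as:ctrb} holds. Let $s_0=2a+2\max_\cP\|A\|$. A \emph{modal vector} at $\theta$, with rate $s\ge s_0$, is a vector
\[
  v=(sI+A(\theta))^{-1}B(\theta)w,\qquad w\in\R^m.
\]
Any gain with $Kv=-w$ makes it an eigenvector of $A+BK$ for the eigenvalue $-s$. For a seminorm $W$, define
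\begin{equation}\label{eq:J}
  J_\theta(x;W):=\inf\Big\{\sum_ls_l^{-1/p}W(v_l):\ x=\sum_lv_l,\ v_l\text{ modal at }\theta\text{ with rate }s_l\Big\},
\end{equation}
where the sums are finite. The modal vectors span $\R^n$ by controllability, so $J_\theta(\cdot;W)$ is a seminorm.

A basis of modal vectors at $\theta$ remains a basis at nearby parameters if the pairs $(s,w)$ are kept fixed. By compactness, $J_\theta(x;W)\le c|x|$ uniformly in $\theta$. In the same way, a decomposition of $x$ at $\theta$ gives, at nearby parameters, a decomposition of a nearby vector with nearly the same cost. Hence $\theta\mapsto J_\theta(x;W)$ is upper semicontinuous, and in particular Borel.

The next three lemmas identify the states of zero cost, choose the norms $W_i$, and realize the cost \eqref{eq:J} by a single gain.

\begin{lemma}\label{lem:zero}
If $pr<1$ and $W$ vanishes on $\cN$, then $J_\theta(\cdot;W)$ vanishes on $\cS_r(\theta,\cN)$.
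\end{lemma}
\begin{proof}
Let $z_0\in\cS_0$. By \eqref{eq:Z}, there are $z_1,\ldots,z_n\in\cN$ with $z_n=0$ and $z_l-Az_{l+1}\in\im B$ for $0\le l<n$. For $s\ge s_0$, put
\[
  v(s)=\sum_{l=1}^n(-s)^lz_l+s(sI+A)^{-1}z_0=\sum_{l=1}^n(-s)^lz_l+\sum_{l=0}^\infty(-s)^{-l}A^lz_0.
\]
This vector is modal with rate $s$, because
\[
  (sI+A)v(s)=s\sum_{l=0}^{n-1}(-s)^l(z_l-Az_{l+1})\in\im B.
\]
Since $W(v(s))$ is bounded, $J_\theta(v(s);W)=O(s^{-1/p})=o(s^{-r})$ as $s\to\infty$. In the normed space $\R^n/\ker J_\theta$, the Laurent series $v(s)$ thus has no term of order $s^{-r}$ or higher. Hence $A^lz_0\in\ker J_\theta$ for $0\le l\le r$.
\end{proof}

\begin{lemma}\label{lem:weights}
If $p\nu<1$, then for every $\eta>0$ there are norms $W_1,\ldots,W_M$ such that
\begin{equation}\label{eq:weights}
  \int_{\cP_j}J_\theta(x;W_j)^pd\theta\le\eta W_i(x)^p\quad\text{for all }x,\text{ whenever }i\to j.
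\end{equation}
\end{lemma}
\begin{proof}
Consider \eqref{eq:rec} with $r=\nu$. We prove by downward induction on $k$ that there are seminorms $W_i$ with kernels $\cN_i^k$ that satisfy \eqref{eq:weights} with $2^{-k}\eta$ in place of $\eta$. The case $k=0$ is the lemma. For $k=nM$, take $W_i=0$.

Given such seminorms for $k+1$, let $W_i^\eps=W_i+\eps\dist(\cdot,\cN_i^k)$ with $\eps>0$. Its kernel is $\cN_i^k$. For an edge $i\to j$, put $T_\eps(x)=\int_{\cP_j}J_\theta(x;W_j^\eps)^pd\theta$. This function is continuous and homogeneous of degree $p$. By Lemma \ref{lem:zero} and \eqref{eq:incl}, it is invariant under translations by the larger subspace $\cN_i^{k+1}$.

As $\eps\downarrow0$, $J_\theta(x;W_j^\eps)$ decreases to $J_\theta(x;W_j)$, since two infima commute. By dominated convergence, $T_\eps$ decreases to $T_0\le2^{-k-1}\eta W_i^p$. By Dini's theorem, the convergence is uniform on the compact set $\{x\perp\cN_i^{k+1}:W_i(x)=1\}$. Homogeneity and translation invariance then give $T_\eps\le2^{-k}\eta W_i^p\le2^{-k}\eta(W_i^\eps)^p$ on $\R^n$ for small $\eps$. One $\eps$ serves for all edges.
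\end{proof}

Let $\cO$ be the open set of pairs $(\theta,K)$ for which $A(\theta)+B(\theta)K+aI$ is Hurwitz. For $(\theta,K)\in\cO$ and a norm $W$, the cost
\[
  \Gamma(\theta,K,x;W):=\int_0^\infty e^{pat}W\big(e^{(A(\theta)+B(\theta)K)t}x\big)^pdt
\]
is finite, and it is continuous in $(\theta,K,x)$.

\begin{lemma}\label{lem:gain}
Let $c_0=2n^{p+1}/p$. For every $\theta$, every norm $W$ and every $\delta>0$, there is a $K$ with $(\theta,K)\in\cO$ such that $\Gamma(\theta,K,x;W)\le c_0J_\theta(x;W)^p+\delta$ for all $|x|=1$.
\end{lemma}
\begin{proof}
Let $\bar J$ be the seminorm \eqref{eq:J} with the rates restricted to $[s_0,\bar s]$. It is finite for large $\bar s$ and decreases to $J_\theta$ as $\bar s\to\infty$. By Dini's theorem, we can fix $\bar s$ so that $c_0\bar J^p\le c_0J_\theta^p+\delta$ on the unit sphere.

The set $\mathcal V$ of modal vectors $v$ that have a rate $s\in[s_0,\bar s]$ with $W(v)\le s^{1/p}$ is compact and spans $\R^n$. Choose $v_1,\ldots,v_n\in\mathcal V$, with such rates $s_1,\ldots,s_n$, so as to maximize $|\det[v_1\ \cdots\ v_n]|$. By Cramer's rule, the coordinates of every element of $\mathcal V$ in this basis lie in $[-1,1]$. By \eqref{eq:J}, the coordinates of any $x$ are then bounded by $\bar J(x)$.

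Define $K$ on this basis so that $(A+BK)v_l=-s_lv_l$. Since $s_l\ge2a$, we have $(\theta,K)\in\cO$ and
\[
  \Gamma(\theta,K,x;W)\le n^p\bar J(x)^p\sum_{l=1}^n\int_0^\infty s_le^{-p(s_l-a)t}dt\le c_0\bar J(x)^p,
\]
as required.
\end{proof}

\begin{theorem}\label{th:static}
Let Assumptions \ref{as:kernel} and \ref{as:ctrb} hold and let $p\nu<1$. For every $a>0$ there is a polynomial matrix $K(\rho)$ such that $A+BK+aI$ is Hurwitz on $\cP$ and the feedback $u=K(\rho)x$ gives $\E\sup_{t\ge0}e^{pat}|x(t)|^p\le\beta|x_0|^p$ for all $(x_0,\rho_0)$.
\end{theorem}
\begin{proof}
Take the norms of Lemma \ref{lem:weights} with $\eta=1/(4\hat\lambda Mc_0)$. For $\theta\in\cP_j$, the functions $J$ and $\Gamma$ are formed with $W_j$. We have to assemble the gains of Lemma \ref{lem:gain} into a continuous one.

Let $Q(\theta)\succ0$ solve $\He[(A+s_0I)Q]=2BB^T$. The continuous gain $K_0=-B^TQ^{-1}$ satisfies $\He[(A+BK_0+s_0I)Q]=0$, so its graph lies in $\cO$. Let $\gamma_0$ be the maximum of $\Gamma(\theta,K_0(\theta),x)$ over $\theta\in\cP$ and $|x|=1$.

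Fix $\delta>0$ and enumerate the rational gain matrices as $K_1,K_2,\ldots$. The Borel sets
\[
  E_l=\big\{\theta:\ (\theta,K_l)\in\cO\text{ and }\Gamma(\theta,K_l,x)\le c_0J_\theta(x)^p+\delta\text{ for all }|x|=1\big\}
\]
cover $\cP$, by Lemma \ref{lem:gain} and the continuity of $\Gamma$. By inner regularity, there are finitely many disjoint compact sets $G_l\subset E_l$ that cover $\cP$ up to measure $\delta/\gamma_0$. Choose disjoint compact neighborhoods $U_l$ of the $G_l$ in $\cP$, with $U_l\times\{K_l\}\subset\cO$.

Let $Q_l(\theta)\succ0$ solve $\He[(A+BK_l+aI)Q_l]=-I$, on $\cP$ for $l=0$ and on $U_l$ for $l\ge1$. For $\theta\in U_l$ and $\phi\in[0,1]$, put
\[
  K(\theta,\phi)=\big((1-\phi)K_0Q_0+\phi K_lQ_l\big)\big((1-\phi)Q_0+\phi Q_l\big)^{-1}.
\]
The matrix $(1-\phi)Q_0+\phi Q_l$ solves the same Lyapunov equation for this gain. The pairs $(\theta,K(\theta,\phi))$ therefore form a compact subset of $\cO$, on which $\Gamma$ is bounded for $|x|=1$.

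Define $K(\theta)$ by taking $\phi=\max\{0,1-\dist(\theta,G_l)/\eps\}$ on $U_l$, and $K=K_0$ elsewhere. For small $\eps$ this gain is continuous, and the measure of $\{0<\phi<1\}$ tends to zero with $\eps$. For small $\eps$, all $|x|=1$ and all edges $i\to j$, we get
\[
  \int_{\cP_j}\Gamma(\theta,K(\theta),x)d\theta\le c_0\eta W_i(x)^p+(\mu(\cP)+2)\delta.
\]
The norms $W_i$ do not depend on $\delta$. For small $\delta$, \eqref{eq:contr} thus holds with $\vartheta=1/2$ and $X(\theta,t)=e^{(A+BK)(\theta)t}$. A sufficiently close uniform approximation of $K$ by a polynomial has its graph in $\cO$ and satisfies \eqref{eq:contr} with $\vartheta=3/4$. Compactness of $\cP$ gives the bound on $X$ required by Lemma \ref{lem:contr}, which completes the proof.
\end{proof}

\subsection{Pulsed feedback}

For $p<1$, Theorem \ref{th:neg} relies on the time invariance of the controller between jumps. Without that restriction, the obstruction disappears.

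\begin{theorem}\label{th:pulse}
Let Assumptions \ref{as:kernel} and \ref{as:ctrb} hold and let $0<p<1$. For every $a>0$ there is a bounded Borel matrix function $G$ such that the linear controller
\[
  u(t)=G(\rho_k,t-t_k)x(t_k),\qquad t\in[t_k,t_{k+1}),
\]
gives $\E\sup_{t\ge0}e^{pat}|x(t)|^p\le\beta|x_0|^p$ for all $(x_0,\rho_0)$.
\end{theorem}
\begin{proof}
Freeze $\theta$. Let $H(z)$ be the infimum of $\|e^{at}x\|_p^p$ over the trajectories from $z$ with bounded input such that $x$ and $u$ vanish after a finite time. By controllability, $H$ is finite. It is homogeneous of degree $p$ and subadditive. Hence $H(z)\le c|z|^p$, the set $\cZ=\{H=0\}$ is a subspace, and $H$ is invariant under translations by $\cZ$.

From $z=Bw$, the input $-w/h$ on $[0,h]$ keeps the state bounded and brings it to a point of size $O(h)$. Thus $H(Bw)=O(h)+O(h^p)$ as $h\to0$, and $\im B\subset\cZ$.

Next, let $v\in\cZ$. The free motion from $Av-v/h$ has size $O(1/h)$ on $[0,h]$ and ends at $-v/h+O(h)$. Using the translation invariance at both ends, we get
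\[
  H(Av)=H(Av-v/h)\le O(h^{1-p})+O(h^p).
\]
Since $p<1$, this shows that $A\cZ\subset\cZ$. By controllability, $\cZ=\R^n$.

Applying this to the columns of the identity, we find $T$ and a bounded $G(\theta,\cdot)$ supported in $[0,T]$ such that the solution of $\dot X=AX+BG$, $X(0)=I$, satisfies $X(T)=0$ and $\int_0^Te^{pat}\|X\|^pdt<1/(2\ell)$. At a nearby parameter, add to $G$ the input of minimum energy on $[0,T]$ that restores $X(T)=0$. This correction depends continuously on the parameter and vanishes at $\theta$, so the strict inequality persists in a neighborhood. A finite cover of $\cP$ defines $G$ everywhere. Lemma \ref{lem:contr} applies with $W_i=|\cdot|$ and $\vartheta=1/2$.
\end{proof}

\subsection{The critical moments}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:kernel} hold and let $p>0$. If some frozen pair is not controllable, the system is not $p$-rapid in $\cC$. Otherwise, let $\nu$ be its jump index.
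\begin{enumerate}[(a)]
  \item For each fixed $d\ge0$, the system is $p$-rapid in $\cG_d$ if $p\nu<1$, and is not if $p\nu>1$.
  \item The system is $p$-rapid in $\cC$ if $p<1$ or $\nu=0$. It is not if $p\ge1$ and $p\nu>1$.
  \item In the remaining cases, namely $p\nu=1$ for $\cG_d$ and $p=\nu=1$ for $\cC$, there is a $\tau_c\in[0,\infty)$, possibly depending on the class, such that the system with kernel $\tau\lambda$ is $p$-rapid for $0<\tau<\tau_c$ and is not for $\tau>\tau_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Proposition \ref{prop:frozen}. Statements (a) and (b) follow from Theorems \ref{th:neg}, \ref{th:static} and \ref{th:pulse}. For (c), let $\tau'<\tau$. On $[0,t]$, the law of the jumps for $\tau'\lambda$ has density at most $e^{\tau\ell t}$ with respect to the law for $\tau\lambda$. If the system is $p$-rapid for $\tau$, it is therefore $p$-rapid for $\tau'$. Finally, when $p\nu=1$, condition \eqref{eq:a} can be met for every $\tau\ge1/c$, so $\tau_c$ is finite.
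\end{proof}

\begin{remark}
The theorem also limits plain stabilization of very unstable plants. Let $p^*(a)$ be the supremum of the moments in which the plant $(A+aI,B)$ can be exponentially stabilized, and let $\nu\ge1$. The change of variables $x\mapsto e^{at}x$ and Jensen's inequality show that, as $a\to\infty$, $p^*(a)$ tends to $1/\nu$ in $\cG_d$ and to $1$ in $\cC$.
\end{remark}

For the model of \cite{Briat}, the mean-square criterion is Kalman's recursion with an intersection over the parameter at each step.

\begin{corollary}\label{cor:ms}
Suppose that $\lambda(\rho,\cdot)>0$ almost everywhere for each $\rho$. Let $\cN^0=\{0\}$ and
\begin{equation}\label{eq:kalman}
  \cN^{k+1}=\{x:\ x\in A(\theta)\cN^k+\im B(\theta)\text{ for almost every }\theta\in\cP\}.
\end{equation}
The following statements are equivalent.
\begin{enumerate}[(a)]
  \item Every mean-square decay rate is achieved by some causal controller.
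  \item For every $p>0$, every rate in $p$-th moment is achieved by a polynomial static gain.
  \item Every frozen pair is controllable and $\cN^n=\R^n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Consider \eqref{eq:rec} with $M=1$ and $r=0$. By \eqref{eq:incl}, $\cN^k\subset\cN^{k+1}\subset\cS_0(\theta,\cN^k)$ almost everywhere. At those parameters, $\cS_0=\im B+A(\cS_0\cap\cN^k)=\im B+A\cN^k$. The recursions \eqref{eq:rec} and \eqref{eq:kalman} thus coincide, and (c) says that Assumption \ref{as:ctrb} holds with $\nu=0$. Now apply Theorems \ref{th:static} and \ref{th:main}.
\end{proof}

With finitely many modes, $\nu=0$ is also a controllability criterion in the usual sense. The semialgebraic bound on the gains in the next proof follows an idea used for It\^o systems in \cite{Lu}.

\begin{corollary}\label{cor:null}
Let $\cP$ be finite, $p>1$ and $T>0$. The following statements are equivalent.
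\begin{enumerate}[(a)]
  \item Every mode is controllable and $\nu=0$.
  \item For every $(x_0,\rho_0)$ there is a causal input with $\E\int_0^T|u|^pdt<\infty$ and $x(T)=0$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (b), superposing the inputs for a basis of initial states, and setting $u=0$ after $T$, achieves every rate. Theorem \ref{th:main} then gives (a).

Assume (a) and take an even integer $q\ge p$. Under a static gain $K$, the symmetric tensors $\E[x^{\otimes q}\mathbf 1_{\{\rho=i\}}]$ solve a linear differential equation whose matrix $\mathcal A(K)$ is affine in $K$. Their joint norm is comparable to $\E|x|^q$, and their initial values span the space on which $\mathcal A(K)$ acts. By Theorem \ref{th:static}, $\mathcal A(K)+qaI$ can be made Hurwitz for every $a$. Hence the conditions
\[
  P\succeq I,\qquad\He[P(\mathcal A(K)+qaI)]\preceq0
\]
are feasible for every $a$. The minimum of $\|K\|+\|P\|$ under these conditions is a nondecreasing semialgebraic function of $a$. A semialgebraic function of one variable grows at most polynomially \cite{BCR}. There is thus a $c$ such that, for each $a\ge2$, some gain with $\|K\|\le a^c$ gives $\E|x(t+h)|^q\le a^ce^{-qah}\E|x(t)|^q$ when applied on $[t,t+h]$.

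Use the gains for $a=4^l$ on consecutive intervals of length $2^{-l}T$, $l=1,2,\ldots$. At the end of the $l$-th interval, $\E|x|^q\le4^{cl^2}e^{-qT2^l}|x_0|^q$. It follows that $\E\int_0^T|u|^qdt<\infty$. The state then extends continuously to $T$, and $x(T)=0$ by Fatou's lemma.
\end{proof}

\section{Stabilization at an arbitrary rate by output-feedback}\label{sec:of}

Suppose now that only $\rho$ and $y=C(\rho)x$ are measured, with $C$ continuous. A gain-scheduled output-feedback controller of order $d$ is a law \eqref{eq:gs} with $y$ in place of $x$. The \emph{dual system} has the matrices $(A^T,C^T)$ and the kernel $\lambda^*(\rho,\theta)=\lambda(\theta,\rho)$.

\begin{theorem}\label{th:of}
Suppose that $\lambda$ and $\lambda^*$ satisfy Assumption \ref{as:kernel} and that every frozen system is controllable and observable. Let $\nu^*$ be the jump index of the dual system. If $p\max\{\nu,\nu^*\}<1$, every rate in $p$-th moment is achieved by a gain-scheduled output-feedback controller of order $n$. If $p\max\{\nu,\nu^*\}>1$, the rates achieved by such controllers of any fixed order are bounded.
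\end{theorem}
\begin{proof}
Let $\Phi_F(t)$ be the transition matrix of $\dot z=F(\rho(t))z$. Let $\E_\rho$ and $\E^*_\rho$ be the expectations for the two kernels, starting from $\rho$. If $\rho_0$ is integrated against $\mu$, the paths with $k$ jumps on $[0,t]$ have the density $\prod_{l=1}^k\lambda(\rho_{l-1},\rho_l)$, up to a factor in $[e^{-\ell t},1]$, with respect to $d\rho_0\cdots d\rho_k\,dt_1\cdots dt_k$. Time reversal preserves this reference measure, exchanges $\lambda$ and $\lambda^*$, and turns $\Phi_F^T$ into $\Phi_{F^T}$. For every orthogonal projector $\Pi$, the quantities
\begin{equation}\label{eq:rev}
  \int_\cP\E_\rho\|\Pi\Phi_F(t)\Pi\|^pd\rho\qquad\text{and}\qquad\int_\cP\E^*_\rho\|\Pi\Phi_{F^T}(t)\Pi\|^pd\rho
\end{equation}
therefore differ by a factor of at most $e^{\ell t}$.

We first prove the negative statement. If $p\nu>1$, it follows from Theorem \ref{th:main}. Let $p\nu^*>1$, and let $F$ be the closed-loop matrix for a controller of order $d$ that achieves the rate $\alpha$. Then $F^T$ is the closed-loop matrix of the dual system for a controller in $\cG_d$. Apply \eqref{eq:rev} with the projector onto the plant state. For $a<\alpha-\ell/p$, the dual closed loop satisfies $\E^*_{\rho_0}\int_0^\infty e^{pat}|x|^pdt<\infty$ for almost every $\rho_0$ and all $x_0$. Since the set $\cP_*$ of Theorem \ref{th:neg} has positive measure, this bounds $\alpha$.

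For the positive statement, apply Theorem \ref{th:static} with rate $a$ to both systems, and call the gains $K$ and $L^T$. By \eqref{eq:rev}, $\int_\cP\E_\rho\|\Phi_{A+LC}(t)\|^pd\rho\le ce^{(\ell-pa)t}$. Since $A+LC+aI$ is Hurwitz on $\cP$, conditioning on the first jump gives, for every $\rho$,
\[
  \E_\rho\|\Phi_{A+LC}(t)\|^p\le c'e^{-pat}+c'\int_0^te^{-pah}e^{(\ell-pa)(t-h)}dh\le c''e^{(\ell-pa)t}.
\]
Use the controller $\dot\xi=(A+BK+LC)\xi-Ly$, $u=K\xi$. In the coordinates $(x,x-\xi)$, the closed-loop matrix is bounded and block triangular, with diagonal blocks $A+BK$ and $A+LC$. At an integer time $k$, the off-diagonal block of its transition matrix is
\[
  \sum_{l=0}^{k-1}\Phi_{11}(k,l+1)\Phi_{12}(l+1,l)\Phi_{22}(l,0).
\]
The middle factors are bounded by a constant. By the Markov property, the $p$-th moment of this sum is $O(k^{p+1}e^{(\ell-pa)k})$. Every rate below $a-\ell/p$ is thus achieved, and $a$ is arbitrary.
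\end{proof}

\section{Computational considerations}\label{sec:comp}

No semidefinite program is needed to find $\nu$. With finitely many modes, \eqref{eq:rec} involves only sums, images and intersections of subspaces. At most $nM$ iterations are required for each of at most $n$ values of $r$.

For polynomial $A,B$ and the Lebesgue measure, treat $\theta$ as an indeterminate. Gaussian elimination over the rational functions gives a polynomial matrix $Y(\theta)$ whose kernel is $\cS_r(\theta,\cN)$ outside a proper algebraic set. A vector satisfies $Y(\theta)x=0$ almost everywhere on $\cP_j$ if and only if it is annihilated by every coefficient matrix of $Y$. Each step of \eqref{eq:rec} is thus a finite computation. In the setting of \cite{Briat} with $\bar\lambda>0$, it follows that $\nu$ depends only on the polynomials $A$ and $B$. Neither shrinking the parameter set nor slowing down the jumps changes it.

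\section{Examples}\label{sec:ex}

\subsection{Mean-square stabilization - dimension 2}

Let $\cP=[0,1]$, let $\lambda$ be a positive constant, and consider
\begin{equation}
  A(\rho)=\begin{bmatrix}3-\rho&1\\1-\rho&2+\rho\end{bmatrix},\qquad B(\rho)=\begin{bmatrix}\eps\rho\\1+\rho\end{bmatrix}.
\end{equation}
The case $\eps=0$ is the state-feedback example of \cite{Briat}. All frozen pairs are controllable for small $|\eps|$. For $\eps=0$, \eqref{eq:kalman} gives $\cN^1=\spn\{e_2\}$ and $\cN^2=\R^2$, so every moment can be made to decay at any rate. For small $\eps\ne0$, the input direction depends on $\rho$, so $\cN^1=\{0\}$ and $\nu=1$. The mean-square rate is then bounded over all causal controllers.

\subsection{All values of the index - dimension $n$}

Keep the same $\cP$ and $\lambda$. Let $1\le q\le n$, let $D$ be the $q\times q$ matrix with ones on the superdiagonal and zeros elsewhere, and consider the single-input system of dimension $n$
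\begin{equation}
  \dot z=Dz+e^{\rho D}e_qv,\qquad v^{(n-q)}=u.
\end{equation}
Its data are polynomial, and each frozen system is similar to a chain of $n$ integrators. For every $r$, the recursion \eqref{eq:rec} eventually contains $\cN=\{z=0\}$, and
\[
  \cS_r(\theta,\cN)=\cN\oplus e^{\theta D}\spn\{e_{q-r},\ldots,e_q\},\qquad r\le q-1.
\]
For $r=q-1$ this is the whole space. For $r<q-1$, its elements satisfy $e_1^Te^{-\theta D}z=0$. Since $e_1^Te^{-\theta D}=(1,-\theta,\theta^2/2,\ldots)$, this holds for almost every $\theta$ only if $z=0$, and the recursion stops at $\cN$. Hence $\nu=q-1$.

All the critical moments $\infty,1,1/2,\ldots,1/(n-1)$ of gain scheduling therefore occur among plants whose frozen systems are the same up to coordinates. For $n=q=3$ and $p=3/4$, for instance, pulsed feedback achieves every rate, while gain-scheduled controllers of a fixed order do not.

\subsection{The critical case}

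Let two modes alternate with rate $\tau$. In mode 1, $\dot x_1=u$ and $\dot x_2=x_1$. In mode 2, the two coordinates are exchanged. Then $\nu=1$. We show that $\tau_c=1$ for $p=1$, both in $\cC$ and in $\cG_d$.

Let $\tau\ge1$. An integrable trajectory of mode 1 satisfies $\int_0^\infty|x_1|dt\ge|x_2(0)|$, and symmetrically in mode 2. The proof of Theorem \ref{th:neg}, with $a=\tau$ and $Y_k=e^{\tau t_k}|x_{3-\rho_k}(t_k)|$, gives $\E[Y_{k+1}|\cF_k]\ge\tau Y_k$. No causal controller achieves a rate above $\tau$.

Let $\tau<1$ and $W_1(x)=W_2(x)=|x_1|+|x_2|$. Place the poles of both modes at $-s$ and $-s'$, with $s>a$. In mode 1, as $s'\to\infty$,
\[
  \tau\int_0^\infty e^{at}W_1(x(t))dt\ \longrightarrow\ \tau\,\frac{s+1}{s-a}\,|x_2(0)|,
\]
uniformly for $|x(0)|=1$. The factor is less than one for large $s$. By symmetry and Lemma \ref{lem:contr}, static gains achieve every rate $a$.

\section{Future work}

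Theorem \ref{th:main} gives the existence of the threshold $\tau_c$, but neither its value nor a criterion for its positivity. It would also be useful to know how fast the order of a gain-scheduled controller must grow with the rate when $1/\nu<p<1$. Finally, the exponent $pr-1$ comes from the positive density of very short dwell-times. Dwell-time laws whose density vanishes at zero should have other critical moments, and would connect the present results with those for a deterministic minimum dwell-time.

\end{document}
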